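# A short proof of two convergence theorems for pseudomonotone variational inequalities with non-Lipschitz mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the weak and strong convergence theorems of Reich, Thong, Dong, Li and Dung for variational inequalities in Hilbert space. Both theorems follow from one lemma: along a sequence converging weakly to a nonsolution, the length of the projection step stays away from zero. As in the original proof, a solution exists and the operator is pseudomonotone on the whole space, is continuous at the points of the feasible set, and on that set is uniformly continuous with weakly sequentially lower semicontinuous norm. Examples show that both theorems fail if pseudomonotonicity or continuity is required only relative to the feasible set.

**Keywords** Variational inequality · Pseudomonotone operator · Hyperplane projection · Viscosity method · Demiclosedness

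**Mathematics Subject Classification (2010)** 47H09 · 47J20 · 47J25

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The associated variational inequality asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge 0\quad\forall x\in C. \tag{1}$$

We write $S$ for its solution set.

Korpelevich's extragradient method [8],

$$y_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=P_C(x_n-\lambda Fy_n),$$

needs a Lipschitz constant of $F$ to fix $\lambda$. Iusem and Svaiter [6] and Solodov and Svaiter [14] avoided this by searching along a segment for a hyperplane that separates $x_n$ from $S$. Vuong and Shehu [16] obtained a strongly convergent variant in Hilbert space. Reich, Thong, Dong, Li and Dung [12] then changed the search rule. They proved that the resulting method converges weakly [12, Theorem 3.1] and that its viscosity version, in the sense of Moudafi [10], converges strongly [12, Theorem 3.2].

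Their proof uses five lemmas about the algorithm, Minty's lemma, an error bound of He [5], and Maingé's two-case argument [9]. Its central step, adapted from Vuong [15], identifies weak cluster points through a sequence of tolerances, a matching sequence of indices, and normalized perturbations. The last part of the proof can be replaced by general theorems on quasi-nonexpansive maps [1, 7, 17]. This leaves the central step untouched and moves the remaining work elsewhere: the proof in [7], for instance, rests on a subsequence lemma of Saejung and Yotkaew [13].

We prove both theorems using only elementary Hilbert space facts and the contraction principle. The savings come from three observations.

1. The line search, run *at the weak limit*, supplies a point that separates this limit from $S$. One perturbation of that point, with a fixed coefficient, then bounds the residuals below. Minty's lemma and the auxiliary sequences disappear.
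2. A lower bound on the residual gives an explicit lower bound on the step. This replaces the error bound and the case distinction on the limiting step size.
3. Keeping the negative term in the viscosity recursion makes it unnecessary to ask whether the distances to the limit are eventually monotone.

Several ingredients are borrowed. Perturbing a test point in the direction $Fx_n$ is Vuong's idea [15]. Treating a projection onto a separating set as a fixed point map follows Bauschke and Combettes [2], and the weak convergence proof ends with Opial's argument [11]. The device in item 3 is also known; we recall it from work on split problems such as [19].

One hypothesis needs comment. Condition 3.2 of [12] writes $F:C\to H$, whereas the problem, the definition of pseudomonotonicity and Condition 3.3 there concern $F:H\to H$. The proof of [12, Lemma 3.4] applies pseudomonotonicity and continuity at perturbed points that may lie outside $C$. We therefore assume, as that proof does, that $F$ is pseudomonotone on $H$ (compare [3]) and continuous at the points of $C$ as a map on $H$. Without either requirement, both theorems are false (Example 2).

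Section 2 collects three elementary facts, and Section 3 contains the proof. Section 4, which the proof does not use, gives the counterexamples.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_K$ for the metric projection onto a nonempty closed convex set $K$. The map $P_K$ is nonexpansive.

**Definition 2.1** An operator $F$ is *pseudomonotone* on a set if, for all $x,y$ in that set,
$$\langle Fx,y-x\rangle\ge0\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0 .$$

**Lemma 2.1** ([4]) *For $x\in H$ and $u\in K$,*
$$\langle x-P_Kx,u-P_Kx\rangle\le0,\qquad \|P_Kx-u\|^2\le\|x-u\|^2-\|x-P_Kx\|^2 .$$

**Lemma 2.2** *A uniformly continuous map $F$ on a convex set $C$ is bounded on bounded subsets of $C$.*

*Proof* Choose $\delta>0$ so that $F$ changes by at most $1$ over distances at most $\delta$. Subdividing the segment $[u,v]$ gives $\|Fu-Fv\|\le1+\|u-v\|/\delta$. □

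**Lemma 2.3** ([18]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_nc_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.*

*Proof* If $c_n\le\epsilon$ for $n\ge N$, then $a_{n+1}-\epsilon\le(a_N-\epsilon)\prod_{k=N}^n(1-\beta_k)\to0$. Here $\epsilon>0$ is arbitrary. □

## 3 Main results

We work under the following conditions.

**Condition 3.1** *$C\subset H$ is nonempty, closed and convex.*

**Condition 3.2** *$F:H\to H$ is pseudomonotone on $H$ and continuous at each point of $C$, and its restriction to $C$ is uniformly continuous.*

**Condition 3.3** *If $x_n\in C$ and $x_n\rightharpoonup z$, then $\|Fz\|\le\liminf\|Fx_n\|$.*

**Condition 3.4** *$S\ne\emptyset$.*

Fix $l\in(0,1)$ and $\lambda,\mu,\kappa>0$ with
$$\kappa\le\frac1\lambda-\frac\mu2 . \tag{2}$$
The choice in [12] is $\lambda<1/\mu$ and $\kappa=1/(2\lambda)$, which satisfies (2); see also Remark 3.2.

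### 3.1 Weak convergence

The following is Algorithm 3 of [12], written as the iteration of a map $T:C\to C$.

> **Algorithm 1** Choose $x_1\in C$ and set $x_{n+1}=Tx_n$, where $Tx$ is computed as follows.
>
> **Step 1.** Put $r=r(x):=x-P_C(x-\lambda Fx)$.
>
> **Step 2.** Let $\tau=\tau(x)$ be the first number $t$ among $1,l,l^2,\dots$ such that
> $$\langle Fx-F(x-tr),r\rangle\le\frac\mu2\|r\|^2, \tag{3}$$
> and put $y=y(x):=x-\tau r$.
>
> **Step 3.** Put $Tx:=P_{C(x)}x$, where
> $$C(x):=\{u\in C:\langle Fy,x-u\rangle\ge\kappa\tau\|r\|^2\}.$$

In [12] the algorithms stop when $r(x_n)=0$. We let them continue, since then $x_n\in S$ and $Tx_n=x_n$. Our theorems thus cover every infinite sequence generated in [12].

**Lemma 3.1** *Under Conditions 3.1, 3.2 and 3.4, the map $T$ is well defined, $S$ is closed and convex, and $r(x)=0$ implies $x\in S$. For $x,u\in C$ and $p\in S$,*
$$\lambda\langle Fx,x-u\rangle+\|r\|^2\le\langle\lambda Fx+x-u,r\rangle, \tag{4}$$
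$$\langle Fy,x-y\rangle\ge\kappa\tau\|r\|^2, \tag{5}$$
$$\|Tx-p\|^2\le\|x-p\|^2-\|x-Tx\|^2 . \tag{6}$$

*Proof* The trial points $x-tr$ lie in $C$ by convexity. If $r=0$, then (3) holds for $t=1$. Otherwise it holds for small $t$ by continuity.

Lemma 2.1 gives $\langle r-\lambda Fx,u-x+r\rangle\le0$, which is (4). In particular, $r=0$ implies $x\in S$. Taking $u=x$ in (4) gives $\|r\|^2\le\lambda\langle Fx,r\rangle$. With (3) and (2), this yields $\langle Fy,r\rangle\ge\kappa\|r\|^2$, and hence (5).

For $p\in S$, pseudomonotonicity gives $\langle Fy,y-p\rangle\ge0$. Adding this to (5) shows that $p\in C(x)$. So $Tx$ exists, and (6) follows from Lemma 2.1. Finally, $x\in C(x)$ forces $r(x)=0$. Therefore $S=\bigcap_{x\in C}C(x)$, which is closed and convex. □

The next lemma is the core of the proof.

**Lemma 3.2** *Assume Conditions 3.1–3.4. If $\{x_n\}$ is any sequence in $C$ with $x_n\rightharpoonup z\notin S$, then $\liminf\|x_n-Tx_n\|>0$.*

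*Proof* Write $r_n,\tau_n,y_n$ for $r(x_n),\tau(x_n),y(x_n)$. We have $z\in C$ and $\|r_n\|\le\lambda\|Fx_n\|$. By Lemma 2.2, the sequences $x_n$, $Fx_n$, $y_n$ and $Fy_n$ are bounded.

**Claim 1.** *There is $c>0$ with $\|r_n\|\ge c$ for large $n$.*

Since $z\notin S$, we have $Fz\ne0$ and $r(z)\ne0$. By (5), the point $v:=y(z)\in C$ satisfies
$$\lim_{n\to\infty}\langle Fv,x_n-v\rangle=\langle Fv,z-v\rangle>0 .$$
Put $v_n:=v+\epsilon Fx_n$. As $\epsilon\to0$, continuity at $v$ shows that $\langle Fv_n,x_n-v_n\rangle-\langle Fv,x_n-v\rangle\to0$ uniformly in $n$. So we can fix $\epsilon>0$ such that $\langle Fv_n,x_n-v_n\rangle\ge0$ for large $n$. Pseudomonotonicity then gives $\langle Fx_n,x_n-v_n\rangle\ge0$. Together with (4), this yields
$$\epsilon\|Fx_n\|^2\le\langle Fx_n,x_n-v\rangle\le\|Fx_n+\lambda^{-1}(x_n-v)\|\,\|r_n\| .$$
By Condition 3.3, the left side has lower limit at least $\epsilon\|Fz\|^2>0$. The factor multiplying $\|r_n\|$ is bounded, so the claim follows.

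**Claim 2.** *There is $\delta>0$ with $\tau_n\|r_n\|\ge l\delta$ for large $n$.*

Choose $\delta\in(0,c]$ so that, on $C$, the map $F$ changes by at most $\mu c/2$ over distances at most $\delta$. When $\|r_n\|\ge c$, every trial value $t$ with $t\|r_n\|\le\delta$ satisfies (3). Either $\tau_n=1$ or the value $\tau_n/l$ was rejected, and both alternatives give the claim.

Since $Tx_n\in C(x_n)$, we conclude that for large $n$
$$\|Fy_n\|\,\|x_n-Tx_n\|\ge\langle Fy_n,x_n-Tx_n\rangle\ge\kappa\tau_n\|r_n\|^2\ge\kappa l\delta c .$$
As $Fy_n$ is bounded, the lemma follows. □

**Theorem 3.1** *Under Conditions 3.1–3.4 and (2), every sequence generated by Algorithm 1 converges weakly to a point of $S$.*

*Proof* By (6), $\|x_n-p\|$ converges for each $p\in S$, and $\|x_n-Tx_n\|\to0$. Thus $\{x_n\}$ is bounded, and by Lemma 3.2 all its weak cluster points lie in $S$. If $z$ and $z'$ are two of them, then
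$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$
converges. Hence $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. □

### 3.2 Strong convergence

Let $f:C\to C$ be a contraction with constant $\rho\in[0,1)$.

**Condition 3.5** *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

The following is Algorithm 4 of [12].

> **Algorithm 2** Choose $x_1\in C$ and, with $T$ as in Algorithm 1, set
> $$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n .$$

**Theorem 3.2** *Under Conditions 3.1–3.5 and (2), every sequence generated by Algorithm 2 converges strongly to the unique point $p\in S$ with $p=P_Sf(p)$.*

*Proof* The point $p$ exists and is unique because $P_S\circ f$ is a contraction of $C$. Put $q:=f(p)-p$, $\beta_n:=(1-\rho)\alpha_n$ and $d_n:=\|x_n-Tx_n\|$. Then
$$x_{n+1}-p=\big[\alpha_n(f(x_n)-f(p))+(1-\alpha_n)(Tx_n-p)\big]+\alpha_nq . \tag{7}$$
By (6) and (7), $\|x_{n+1}-p\|\le(1-\beta_n)\|x_n-p\|+\beta_n\|q\|/(1-\rho)$. So $\{x_n\}$ is bounded.

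Now apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ to (7), and estimate the bracket using the convexity of $\|\cdot\|^2$ and (6). This gives
$$\|x_{n+1}-p\|^2\le(1-\beta_n)\|x_n-p\|^2+\alpha_nb_n,\qquad b_n:=2\langle q,x_{n+1}-p\rangle-\frac{1-\alpha_n}{\alpha_n}\,d_n^2 .$$
By Lemma 2.3, it suffices to show that $\limsup b_n\le0$.

Suppose that $b_n\ge\epsilon>0$ along a subsequence, on which we may assume $x_n\rightharpoonup z$. Along this subsequence,
$$d_n^2\le\frac{2\alpha_n}{1-\alpha_n}\|q\|\,\|x_{n+1}-p\|\to0,\qquad \|x_{n+1}-x_n\|\le\alpha_n\|f(x_n)-x_n\|+d_n\to0 .$$
Thus $z\in S$ by Lemma 3.2, and $x_{n+1}\rightharpoonup z$. It follows that $\epsilon\le2\langle q,z-p\rangle$. But $\langle q,z-p\rangle\le0$ by Lemma 2.1, a contradiction. □

A constant $f$ gives the Halpern version.

**Corollary 3.1** *Under Conditions 3.1–3.5 and (2), for any $x_1\in C$ the iteration $x_{n+1}=\alpha_nx_1+(1-\alpha_n)Tx_n$ converges strongly to $P_Sx_1$.*

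**Remark 3.1** Condition 3.3 and the values of $F$ outside $C$ are used only in Claim 1. By (4), that claim holds as soon as $\liminf\langle Fx_n,x_n-u\rangle>0$ for some $u\in C$. Suppose that $F$ is defined only on $C$ and is pseudomonotone and uniformly continuous there. Then both theorems hold with Conditions 3.2 and 3.3 replaced by any one of the following.

1. *$F$ is monotone* (compare [12, Remark 3.1]). Take $u=v$ and use $\langle Fx_n,x_n-v\rangle\ge\langle Fv,x_n-v\rangle$.
2. *Condition 3.3 holds and $C$ has interior points.* Move $v$ slightly into the interior. Then $v_n\in C$ for small $\epsilon$.
3. *$F$ is sequentially weakly continuous.* Choose $u\in C$ with $\langle Fz,z-u\rangle>0$. Put $v=z+t(u-z)$, with $t\in(0,1)$ so small that $\langle Fv,z-v\rangle>0$. Pseudomonotonicity gives $\langle Fx_n,x_n-v\rangle\ge0$ for large $n$. Hence $\langle Fx_n,x_n-u\rangle\ge\langle Fx_n,v-u\rangle\to(1-t)\langle Fz,z-u\rangle>0$.

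**Remark 3.2** Algorithm 4 of [12] is printed with $\kappa=1/2$, although its proof and its corollary use $\kappa=1/(2\lambda)$. Theorem 3.2 also covers the printed value whenever it satisfies (2). When (2) fails, the method need not be defined. Indeed, let $0<1/\lambda-\mu/2<\kappa$, $C=[0,1]\subset\mathbb R$ and $Fu=1/\lambda-\mu/2+\mu u/2$. At $x=1$ we get $r=\tau=1$, $y=0$ and $C(1)=\emptyset$.

## 4 Illustrations

The examples below explain the form of Conditions 3.2 and 3.3. They are built on a slowed rotation, a familiar source of nonconvergence (see, for instance, [20]). We take $\lambda=1$ and $\mu=\kappa=1/2$, and treat two cases together:

- **(W)** Algorithm 1, for which we write $\alpha_n=0$;
- **(S)** Algorithm 2 with $f\equiv x_1$ and $\alpha_n=1/(n+1)$.

**Example 1** *Without Condition 3.3, weak convergence can fail in case (W) and strong convergence can fail in case (S).*

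Let $\nu$ be the probability measure $\frac12(1-|t|)\,dt+\frac12\delta_1$ on $[-1,1]$. Regard $E=L^2(\nu;\mathbb C)$ as a real Hilbert space and put $(Ax)(t)=-itx(t)$. Then $A$ is injective, $\|A\|\le1$ and $\langle Ax,x\rangle=0$. For $2^j\le n<2^{j+1}$, let
$$\sigma_n=\tfrac1{20}n^{-1}\quad(j\text{ odd}),\qquad \sigma_n=\tfrac1{20}n^{-2/3}\quad(j\text{ even}).$$
Then $\sum\sigma_n^2\le1/100$ and $s_n:=\frac12\sum_{k<n}\sigma_k\to\infty$.

*The sequence.* Start from the constant function $x_1=1$ and define
$$y_n=x_n-\sigma_nAx_n,\qquad \gamma_n=\frac{\sigma_n\|Ax_n\|^2}{2\|Ay_n\|^2},\qquad w_n=x_n-\gamma_nAy_n,\qquad x_{n+1}=\alpha_nx_1+(1-\alpha_n)w_n .$$
Thus $y_n=(1+i\sigma_nt)x_n$ and $w_n=m_nx_n$, where $m_n(t)=1+i\gamma_nt-\gamma_n\sigma_nt^2$. By induction, $x_n$ and $y_n$ are polynomials of degrees $2n-2$ and $2n-1$. So all these points are nonzero and distinct.

From $\sigma_n/(2+2\sigma_n^2)\le\gamma_n\le\sigma_n/2$ we obtain
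$$|m_n(t)|\le1,\qquad |m_n(t)-e^{i\sigma_nt/2}|\le\tfrac12\sigma_n^3+\tfrac12\sigma_n^2+\tfrac18\sigma_n^2\le\sigma_n^2 .$$
Hence $\|x_n\|\le1$ and $\|w_n\|\le1$. Let $\xi_n$ solve the same recursion with $m_n$ replaced by $e^{i\sigma_nt/2}$. Summing the errors gives $\|x_n-\xi_n\|\le1/100$, and explicitly
$$\xi_n=e^{is_nt}\ \text{ in case (W)},\qquad \xi_n=\frac1n\sum_{k=1}^ne^{i(s_n-s_k)t}\ \text{ in case (S)}.$$

*Nonconvergence.* In case (W), $|x_n(1)-e^{is_n}|\le\sqrt2/100$. Since $s_n\to\infty$ and $s_{n+1}-s_n\to0$, the numbers $x_n(1)$ diverge. As $\nu$ has an atom at $1$, the sequence $\{x_n\}$ does not converge weakly.

In both cases, no subsequence converges strongly. To see this, let $e_R(t)=e^{iRt}$ for $t<1$ and $e_R(1)=0$. Then $\|e_R\|\le1$, and $e_R\rightharpoonup0$ as $R\to\infty$ by the Riemann–Lebesgue lemma. Moreover,
$$\langle e^{ist},e_R\rangle=\frac{1-\cos(s-R)}{(s-R)^2}\ge0$$
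(with value $1/2$ at $s=R$), and this is at least $1/4$ when $|s-R|\le1$.

In case (W), put $R_n=s_n$. In case (S), for $n\ge8$ let $j$ be the largest odd integer with $2^{j+2}\le n$, and put $R_n=s_n-s_{2^j}$. The indices $2^j\le k<2^{j+1}$ number more than $n/16$ and satisfy $|s_k-s_{2^j}|\le1$. The next dyadic block gives $R_n\ge\frac1{40}2^{j+1}2^{-2(j+2)/3}\to\infty$. In either case,
$$\langle x_n,e_{R_n}\rangle\ge\tfrac1{64}-\tfrac1{100}>0\quad(n\ge8),\qquad e_{R_n}\rightharpoonup0,$$
which rules out a strongly convergent subsequence.

*The operator.* Since $\|x_n-y_n\|\to0$, the set $D$ of all $x_n$ and $y_n$ has no accumulation point. So $D$ is closed, and $\delta_d:=\operatorname{dist}(d,D\setminus\{d\})>0$ for $d\in D$. Put $\sigma(x_n)=\sigma(y_n)=\sigma_n$ and
$$g(x)=\min\Big\{1,\ \operatorname{dist}(x,D)+\sup_{d\in D}\sigma(d)\max\{0,1-\|x-d\|/\delta_d\}\Big\}.$$
Then $0<g\le1$ and $g(x_n)=g(y_n)=\sigma_n$. Because $\sigma_n\to0$, the function $g$ is a uniform limit of Lipschitz functions, hence uniformly continuous.

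Let $Gx=g(x)Ax$, and let $B$ be the closed ball of radius $2$ about $0$ in $E$. As a positive multiple of a monotone operator, $G$ is pseudomonotone on $E$. It is continuous on $E$ and uniformly continuous on $B$, and the solution set for $(B,G)$ is $\{0\}$.

For this problem, $y_n\in B$ gives $r(x_n)=\sigma_nAx_n\ne0$. The left side of (3) at $t=1$ equals $\sigma_n\langle Ar,r\rangle=0$, so $\tau(x_n)=1$ and $y(x_n)=y_n$. The projection of $x_n$ onto the half-space in Step 3 is $w_n$, which lies in $B$. Thus $Tx_n=w_n$, and the algorithm generates $\{x_n\}$.

**Example 2** *Both theorems fail, even under Condition 3.3, if either the pseudomonotonicity or the continuity in Condition 3.2 is required only relative to $C$.*

Take $H=E\times\mathbb R$, $C=B\times\{0\}$ and
$$F(x,0)=\big(Gx,\sqrt{9-\|Gx\|^2}\big),\qquad x\in B .$$
The last component is orthogonal to $C-C$. So $F$ is pseudomonotone on $C$, the solution set is $\{(0,0)\}$, and the iterates are $(x_n,0)$. Also $F$ is uniformly continuous on $C$, and Condition 3.3 holds because $\|F\|=3$ there. The extension $F\circ P_C$ is uniformly continuous on $H$. Hence pseudomonotonicity on $C$ alone is not enough.

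Alternatively, extend $F$ outside $C$ by $F(x,s)=(Ax,1)$ for $s\le0$ and $F(x,s)=(0,1)$ for $s>0$. Every value $F(x,s)$ is then a positive multiple of $(\theta Ax,1)$, where $\theta=1$ if $s<0$, $0<\theta\le1$ if $s=0$, and $\theta=0$ if $s>0$.

For two points $(x,s)$ and $(x',s')$ with coefficients $\theta$ and $\theta'$, put $a=\langle Ax,x'\rangle$ and $h=s'-s$. Pseudomonotonicity requires that $\theta a+h\ge0$ imply $\theta'a+h\ge0$.

- If $h=0$, then $\theta$ and $\theta'$ are both positive or both zero.
- If $h>0$, then $0\le\theta'\le\theta$, so $\theta'a+h\ge\min\{h,\theta a+h\}$.
- If $h<0$, then the premise forces $a>0$, and $\theta'\ge\theta$.

The implication holds in each case, so this extension is pseudomonotone on $H$. Hence continuity of the restriction to $C$ alone is not enough either.

## 5 Conclusions

Under Conditions 3.1–3.5, both convergence theorems of [12] follow in a few lines from the projection inequality (6) and the step bound of Lemma 3.2. The examples show that Condition 3.3 cannot simply be dropped, nor can either requirement on $F$ outside $C$. Remark 3.1 gives three situations in which assumptions on $C$ alone suffice.
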